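# Probabilistic Propositional Planning: The Limits of Expressive Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman (1997) showed that four representations of probabilistic planning problems, among them sequential-effect trees (ST), simulate one another exactly at polynomial cost. This paper determines how far that equivalence extends, for fully observable problems, polynomial-time translations, and plans of unrestricted size. A representation can be simulated exactly in ST with polynomially many steps per action if and only if its transition probabilities are computable in polynomial space, their positivity is in NP, and they have a common denominator computable in polynomial time. With no limit on steps, the conditions are computability in exponential time and positivity in PSPACE. In particular, circuits that output probabilities with polynomially many bits are equivalent to ST.

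The paper also proves an unconditional, asymptotically exact lower bound on the number of steps. It concerns one action on $n$ propositions whose probabilities the planner may choose within given intervals. Every exact simulation with $A\ge2$ actions needs at least $(n-1)(n-2)/(4\log_2 A)$ steps in the worst case, whatever its size. A polynomial-size simulation with two actions takes $n^2/4+O(n^{3/2})$ steps.

## Introduction

A planning domain can be written down in many ways, and it is useful to know when the choice matters. Following Bäckström (1995), Littman (1997) calls two representations *expressively equivalent* when problems can be translated between them with unchanged success probabilities and only polynomial growth in size and plan length. He proves that four variants of two-stage temporal Bayes networks are equivalent. He also proves that plan existence for them is EXPTIME-complete, or PSPACE-complete with a polynomial horizon. For deterministic formalisms, Nebel (2000) refined such comparisons with lower bounds on the growth in plan length.

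In each of Littman's variants, an action description is a recipe for drawing the next state. Other representations only say what the probabilities are. The standard example is a circuit that maps a state, an action, and a candidate next state to a probability. Drawing the next state from such a description is intractable unless NP = RP. Littman, Goldsmith, and Mundhenk (1998, Section 1.1) note that ST converts to circuits, but leave formal equivalence unproved. We know of no later proof, and of no characterization of what ST can simulate.

This paper gives such a characterization. For exact simulation by polynomial-time translations, with unrestricted plans that observe the state, each row below is necessary and sufficient.

| Steps per action | Computing a probability | Deciding if it is positive | Common denominator |
|---|---|---|---|
| unrestricted | exponential time | PSPACE | no condition |
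| polynomial | polynomial space | NP | computable in polynomial time |

Thus the probabilities may be as hard as probabilistic plan existence, while their positivity must be as easy as deterministic plan existence (Bylander 1994).

Our simulations ask the planner for information and check it with interactive proofs. The connection between such proofs and Markov decision processes (MDPs) is well established (Papadimitriou 1983; Condon 1989; Allender et al. 2002). However, interactive proofs sometimes accept false claims, and exact equivalence allows no error. We arrange that a false claim loses at least as much probability as it gains, for every outcome separately.

The closest earlier technique is the *random selection* protocol of Goldreich, Mansour, and Sipser (1987), which draws an exactly uniform element from a set held by an untrusted prover. They also gave a lower bound on rounds. Holenstein and Künzler (2013) give an approximate protocol for general distributions and survey this line of work. Our last theorem determines, up to a factor $1+o(1)$, how many bits the prover must send for exact selection from a set containing half the universe.

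After the definitions, the next two sections prove the two rows of the table. The following section applies them to particular representations. The last technical section proves the bound on the number of steps.

## Basic Definitions

A *domain* has $n$ propositions, a list of actions, and rational probabilities $P(x\mid s,a)$ of moving from state $s$ to state $x$ under action $a$. We let the probabilities sum to less than 1. The remainder belongs to a *dead end* $\bot$, which is not a state and from which no goal can be reached. A *plan* is any rule, possibly randomized, that chooses actions from the observed history.

A *representation* assigns domains to certain strings $d$, each of which lists its propositions and actions. Complexity is measured in terms of $|d|$, and algorithms need only be correct on valid descriptions. "Exponential" means $2^{\mathrm{poly}(|d|)}$. Logarithms are base 2.

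In ST, an action updates propositions in a fixed order, using one decision tree for each. A tree may test old values and new values already assigned. Its leaves give the probability that the proposition becomes true, as a ratio of binary integers.

An ST domain $d'$ *simulates* $d$ if it has the following form. It contains the propositions and actions of $d$ along with new ones, including a proposition ready. The copy $\hat s$ of a state $s$ has ready true and all other new propositions false. Only copies occur as ready states, and a new action taken in a ready state makes ready permanently false. Finally, for all $s$ and $a$:

- **(S1)** Under every plan that takes $a$ in $\hat s$, the next ready state is $\hat x$ with probability at most $P(x\mid s,a)$, for every $x$.
- **(S2)** Some such plan achieves equality for all $x$ at once.

The simulation has *length* $k$ if every return to a ready state takes $k$ steps. Shorter returns can be padded. A representation *can be simulated in ST* if $d'$ is computable from $d$ in polynomial time.

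This is our formalization of Littman's requirements, and his own transformation meets it after clearing scratch propositions and padding. Replace a goal set $g$ by $g\cup\{\text{ready}\}$. By (S1), every path to the new goal projects to a path to the old one. By induction on $l$, using both conditions, the optimal success probability within $l$ original actions equals that within $l$ simulated actions. Letting $l$ grow gives the same equality for an unbounded horizon. We do not require the plan in (S2) to be efficiently computable.

We describe simulations as *programs* with polynomially many bits of memory. In one step, a program reads a bit from the planner, tosses polynomially many coins whose rational biases are fixed in advance, and updates its memory with a polynomial-size circuit. It may enter a dead end or *exit* with a state $x$.

A program converts directly to ST. Use one proposition for each memory bit, coin, and gate, and two actions **send-0** and **send-1**. Their trees toss the coins, evaluate the gates in order, and rewrite the memory. Each original action starts the program. After an exit, one more step installs $\hat x$. An action used out of turn sets a permanent error flag that blocks ready. The planner sees all past coins and no future ones.

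## Unrestricted Simulation

We first put no limit on the number of steps. The probabilities may then have exponentially many bits, so a program cannot store even one of them. It can ask the planner for individual bits and test the answers.

The difficulty is that a planner who wants outcome $y$, and is about to get another outcome, risks nothing by lying. We therefore reserve a small part of every positive probability and distribute it only after the last question. A lie puts that reserve at risk.

**Theorem 1** *A representation can be simulated in ST, with no bound on length, if and only if $P(x\mid s,a)$ is computable as a fraction in exponential time and the condition $P(x\mid s,a)>0$ is decidable in polynomial space.*

**Proof:** We first show necessity. By (S1) and (S2), $P(x\mid s,a)$ is the maximum probability that $\hat x$ is the next ready state after $a$ is taken in $\hat s$. This is a reachability value in an MDP of exponential size, so linear programming computes it in exponential time. It is positive exactly when a suitable path exists, which can be decided in polynomial space.

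For sufficiency, fix $s$ and $a$ and write $P(x)$ for $P(x\mid s,a)$. If no state has positive probability, the program enters a dead end. Otherwise, let $U$ be the uniform distribution on the states of positive probability. The program can draw from $U$ by drawing uniform states until one passes the positivity test.

Choose an exponential bound $B\ge1$ such that each of these states has probability at least $\eta=2^{-B}$. Then
$$Q=\frac{P-\eta U}{1-\eta}$$
is a distribution on the states and $\bot$. Clearing denominators gives integers $w_x<2^M$ proportional to $Q(x)$, where $M$ is exponential. These integers are computable in exponential time. Encode the states and $\bot$ by strings of $n+1$ bits, and give unused strings weight zero.

We need a test for claims of the form "bit $i$ of $w_x$ is $\beta$." Every EXPTIME language is decided by an alternating polynomial-space machine (Chandra, Kozen, & Stockmeyer 1981). We may assume binary branching and that all branches halt within an exponential number $T$ of steps. As in Condon (1989) and Littman (1997), we let chance play the opponent. In one *run*, the planner makes the existential choices and fair coins make the universal ones.

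The test repeats runs and enters a dead end if any run rejects. After each accepting run, it tosses $T+B+n$ fair coins and passes the claim if all are heads. If the claim is true, the planner can make every run accept, and it then passes with probability 1. If the claim is false, each run rejects with probability at least $2^{-T}$, whatever the planner does. A false claim therefore passes with probability at most
$$2^{-(T+B+n)}\sum_{j\ge1}(1-2^{-T})^j\le\eta2^{-n}.$$

The program is as follows. All its counters have polynomially many bits.

1. Draw $x\in\{0,1\}^{n+1}$ uniformly. Toss fair coins until the first head, restarting this step if $M$ tosses give none. If the head comes at toss $t$, set $i=M-t$.
2. Have the planner announce bit $i$ of $w_x$, and test the claim. If the announced bit is 0, return to step 1.
3. Toss $B$ fair coins. If all are heads, replace $x$ by a draw from $U$.
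4. Exit with $x$ if it is a state of positive probability. Otherwise, enter a dead end.

Consider the truthful plan, which announces correctly and wins every run. One iteration of steps 1 and 2 selects $x$ with probability proportional to $w_x$. Step 3 is thus reached with probability 1, with $x$ distributed as $Q$. The result is distributed as $(1-\eta)Q+\eta U=P$, proving (S2).

For (S1), fix a state $y$. If $P(y)=0$, step 4 excludes it. Otherwise, let $h(c)$ be the probability that the truthful plan exits with $y$ from a configuration $c$ in which an announcement is due. Step 3 is still to come, so $h(c)\ge\eta2^{-n}$.

We show by induction on $j$ that every plan starting at $c$ exits with $y$ within $j$ announcements with probability at most $h(c)$. The case $j=0$ is trivial. A false announcement passes with probability at most $\eta2^{-n}\le h(c)$. A true announcement, if it passes, leaves the program where the truthful plan would leave it. From there the program either finishes without the planner or reaches a new announcement, to which the induction hypothesis applies. So it too yields at most $h(c)$. Letting $j$ grow and averaging over the first configuration proves (S1). □

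## Polynomial-Length Simulation

With polynomially many steps, the program can neither repeat until success nor draw from $U$. We instead narrow down the outcome by binary search. Before each coin is tossed, the planner must say which outcomes belong to each side. Once an outcome has been excluded, no later lie can restore it.

We use IP = PSPACE in the following form (Lund et al. 1992; Shamir 1992). Every PSPACE language has an interactive proof with public fair coins whose verifier runs in time polynomial in the input length and a parameter $t$. Some prover makes it accept true claims with probability 1. No prover makes it accept a false claim with probability above $2^{-t}$.

**Theorem 2** *A representation can be simulated in ST with polynomial length if and only if all of the following hold:*

*(a) A positive integer $D$ such that every $D\cdot P(x\mid s,a)$ is an integer is computable from $d$ in polynomial time.*

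*(b) $P(x\mid s,a)$ is computable in polynomial space.*

*(c) The condition $P(x\mid s,a)>0$ is in NP.*

**Proof:** Suppose that $d'$ is a simulation of polynomial length $k$. Again, $P(x\mid s,a)$ is the maximum probability that $\hat x$ is the next ready state. Let $E$ be the product of the denominators at all leaves of $d'$. Every one-step probability in $d'$ is a multiple of $1/E$. Backward induction shows that every optimal $k$-step probability is a multiple of $E^{-k}$, which gives (a). Depth-first evaluation of the $k$-step tree, as in Littman's Theorem 2, gives (b). A path of positive probability from $\hat s$ to $\hat x$ that starts with $a$ and has length $k$ is a witness for (c).

For the converse, fix $s$ and $a$. Order the states lexicographically, with $\bot$ last. Let
$$F(0)\le F(1)\le\dots\le F(D-1)$$
be the list in which each $x$, including $\bot$, occurs $D\cdot P(x)$ times. By (a) and (b), $F$ is computable in polynomial space, by keeping a running sum.

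The program stores an interval $I$ of indices and a range $[\mathit{lo},\mathit{hi}]$ of outcomes. Initially, both contain everything. While $|I|>1$, it does the following.

1. Split $I$ into a left part of size $\lceil|I|/2\rceil$, ending at index $m$, and a right part.
2. Have the planner announce $y$ and $z$. Enter a dead end unless $\mathit{lo}\le y\le z\le\mathit{hi}$.
3. With the planner as prover, verify that $y=F(m)$ and $z=F(m+1)$, with error at most $1/D$. Enter a dead end on rejection.
4. Replace $I$ by one of its parts, chosen with probability proportional to size. Set $\mathit{hi}=y$ for the left part, or $\mathit{lo}=z$ for the right.

When $|I|=1$, the planner must name a state $x\in[\mathit{lo},\mathit{hi}]$ and give an NP witness that $P(x)>0$. If it does, the program exits with $x$. Otherwise, it enters a dead end.

There are at most $\lceil\log D\rceil$ iterations. After $t$ of them, $|I|$ is $\lfloor D/2^t\rfloor$ or $\lceil D/2^t\rceil$. Hence step 4 needs only polynomially many biases, all computable in advance.

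A truthful planner keeps $F(I)$ inside the range and reaches a uniformly random index $i$. It can then name $F(i)$, unless $F(i)=\bot$. This proves (S2).

For (S1), call a configuration *correct* if every state of positive probability in $[\mathit{lo},\mathit{hi}]$ occurs in $F(I)$. The initial configuration is correct, and a true announcement preserves correctness. Indeed, a state $x\le F(m)$ that occurs in $F(I)$ either equals $F(m)$ or occurs before index $m$, so it occurs in the left part. The right part is symmetric.

Fix a state $x$, and let $h(I)$ be the fraction of indices $i\in I$ with $F(i)=x$. We claim that, from a correct configuration, every plan exits with $x$ with probability at most $h(I)$. We use induction on $|I|$.

If $h(I)=0$, then either $P(x)=0$ or $x$ lies outside the range. Witnesses are checked without error and the range never grows, so an exit with $x$ is impossible.

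If $h(I)>0$ and $|I|=1$, then $h(I)=1$ and there is nothing to prove.

In the remaining case, $h(I)\ge1/D$. A false announcement survives step 3 with probability at most $1/D\le h(I)$. After a true announcement, both possible successors are correct. By induction, the probability is then at most the weighted average of $h$ over the two parts, which is $h(I)$.

Initially $h(I)=P(x)$, so (S1) follows. □

## Equivalent and Inequivalent Representations

This section applies the two theorems. A *circuit description* consists of a positive integer $D$ in binary and a Boolean circuit computing nonnegative integers $C(s,a,x)$ with $\sum_x C(s,a,x)=D$. It defines $P(x\mid s,a)=C(s,a,x)/D$. Probabilities with polynomially many binary digits are the case in which $D$ is a power of two.

**Corollary 1** *Circuit descriptions and ST are expressively equivalent, in the sense of polynomial-length simulation.*

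**Proof:** Circuit descriptions satisfy (a), (b), and (c) directly. Conversely, an ST transition probability is a product of one factor from each tree. A polynomial-size circuit can compute its numerator over the product of all leaf denominators. □

By Littman's Theorem 3, the equivalence extends to his other three representations.

Some actions that are easy to sample fall outside this class. Read states as integers, and let **shrink** replace $s$ by a uniformly random element of $\{0,\dots,s\}$.

**Corollary 2** *For $n\ge3$, every length-$k$ ST simulation $d'$ of **shrink** has $k|d'|\ge2^n$.*

**Proof:** In the notation of Theorem 2, $E^k$ is divisible by every integer up to $2^n$, and $E\le2^{|d'|}$. The least common multiple of $1,\dots,N$ is at least $2^N$ for $N\ge7$ (Nair 1982). □

This action violates only (a). A coin whose bias is $1/3$ or $2/3$ according to an EXPTIME-complete property of the state violates only (b), assuming PSPACE ≠ EXPTIME.

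For (c), consider actions that repeat a deterministic ST action $2^n$ times. They satisfy (a) and (b). They can run a polynomial-space machine to its unique accepting configuration, so they satisfy (c) only if NP = PSPACE. Now replace the result by a uniformly random state with probability $2^{-n}$. Every state becomes possible, so Theorem 2 gives an exact polynomial-length simulation of the noisy action.

All these examples satisfy the conditions of Theorem 1. So do circuits that specify exponentially long probabilities one bit at a time.

The theorems also identify exactly which functions can be the values of planning problems.

**Corollary 3** *Let $f$ map strings to rationals in $[0,1]$. An ST problem with optimal success probability exactly $f(z)$ can be constructed from $z$ in polynomial time if and only if $f$ is computable in exponential time and $f(z)>0$ is in PSPACE. With a polynomial horizon, this is possible if and only if a denominator of $f(z)$ is computable in polynomial time, $f$ is computable in polynomial space, and $f(z)>0$ is in NP.*

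**Proof:** The necessity arguments above apply to any ST reachability value. For sufficiency, simulate the domain whose only action reaches the goal with probability $f(z)$ and otherwise enters a dead end. □

Taking $f=1$ on a complete language and $f=1/2$ elsewhere recovers both of Littman's hardness results.

## Number of Steps

Expressive equivalence allows a polynomial increase in plan length. This section gives an action for which the necessary increase can be determined asymptotically, with no complexity assumption.

In a bounded-parameter MDP, each transition probability is confined to an interval (Givan, Leach, & Dean 2000). Under the optimistic criterion, the planner chooses the distribution. Let $N=2^n$, and let **spread** assign the interval $[0,2/N]$ to each of the $N$ states. Its permitted distributions form a polytope $H_n$, whose vertices are the uniform distributions on sets of $N/2$ states.

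A *gadget of length $l$* for **spread** is a finite MDP with a start state and terminal *exits* labeled by outcomes $x\in\{0,1\}^n$. Counting only exits reached within $l$ steps, it must satisfy the analogues of (S1) and (S2):

- **(G1)** No plan exits with any $x$ with probability above $2/N$.
- **(G2)** Every member of $H_n$ is the exit distribution of some plan.

The idea of the lower bound is that a plan producing the uniform distribution on a set $S$ is optimal for every member of $S$ at once. This forces $S$ to satisfy a linear equation at each history the plan can reach. Narrowing the possible outcomes from $2^{j+1}$ to $2^j$ creates equations that only about a $2^{-j/2}$ fraction of sets can satisfy. The planner's choices must compensate for all these factors. A related count across scales appears in the formula lower bounds of Hrubeš and Yehudayoff (2011).

We use the Littlewood–Offord inequality of Erdős (1945). For $q$ nonzero reals, the sum of a uniformly random subset equals any given number with probability at most
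$$\binom{q}{\lfloor q/2\rfloor}2^{-q}\le(1+q)^{-1/2}.$$

**Theorem 3** *Every gadget for **spread** with $A$ actions and length $l$ satisfies*
$$l\log A\ge\frac{(n-1)(n-2)}4,$$
*regardless of its number of states. There is a polynomial-size ST gadget with two actions and length $n^2/4+O(n^{3/2})$.*

**Proof:** We begin with the lower bound. Define $\psi(m)=(\log^2m-\log m)/4$. For integers $m\ge1$ and $0\le q\le m$,
$$\psi(m+q)-\psi(m)\le\tfrac12\log(1+q).\tag{1}$$
To see this, put $L=\log m$, $\tau=q/m$, and $\lambda=\log(1+\tau)\in[0,1]$. The left side equals $(2L\lambda+\lambda^2-\lambda)/4$, which is at most $L\lambda/2$. Since $L=0$ or $L\ge1$, the function $(1+\tau)^L$ is convex on $[0,1]$. Thus $2^{L\lambda}=(1+\tau)^L\le1-\tau+\tau m\le1+q$, proving (1).

Unroll the gadget into its tree of histories of length at most $l$. The *$a$-children* of a node are those reached with positive probability by action $a$. For a node $v$, let $g_v(x)$ be the maximum probability of exiting with $x$ from $v$, and let
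$$X_v=\{x:g_v(x)>0\}.$$
Every child $w$ of $v$ has $X_w\subseteq X_v$.

Say that a set $S$ *fits* $v$ if some plan from $v$ exits in $S$ with probability 1 and exits with each $x\in S$ with probability $g_v(x)$. Whether $S$ fits $v$ depends only on $S\cap X_v$. If it fits, then
$$\sum_{x\in S}g_v(x)=1.\tag{2}$$
By (G1) and (G2), $g$ is identically $2/N$ at the root, and every set of size $N/2$ fits the root.

Suppose that $S$ fits an internal node $v$. Let $a$ be an action that a witnessing plan takes first with positive probability. Two facts follow.

1. The set $S$ fits every $a$-child $w$. The continuation at $w$ must exit in $S$ with probability 1. If it fell short of $g_w(x)$ for some $x\in S$, replacing that continuation would yield $x$ from $v$ with probability above $g_v(x)$.
2. Every member of $S\cap X_v$ lies in $X_w$ for some $a$-child $w$. Otherwise, the plan would get nothing for that member when it chose $a$, and would fall short of its maximum.

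Now let $S$ be a uniformly random subset of $\{0,1\}^n$, and let $p(v)$ be the probability that it fits $v$. If $X_v$ is empty, then $p(v)=0$. Otherwise, we claim that with $t$ steps remaining,
$$p(v)\le\tfrac12A^t\,2^{-\psi(|X_v|)}.\tag{3}$$

We prove (3) upward from the leaves. At an exit, $|X_v|=1$ and $p(v)=1/2$, so it holds. At any other leaf, $X_v$ is empty.

At an internal node, fix an action $a$. We bound the probability that facts 1 and 2 both hold for $a$. List its children as $w_0,w_1,\dots$, with $b=|X_{w_0}|$ as large as possible. If $b=0$, the probability is zero. Otherwise, partition $X_v\setminus X_{w_0}$ into the blocks
$$Y_i=X_{w_i}\setminus(X_{w_0}\cup\dots\cup X_{w_{i-1}}),\qquad i\ge1,$$
followed by a singleton block for each element in none of the sets $X_{w_i}$. Every block has size at most $b$.

Reveal $S$ first on $X_{w_0}$, and then one block at a time. The first stage determines whether $S$ fits $w_0$. When $Y_i$ is reached, Equation 2 for $w_i$ prescribes a subset sum of positive numbers indexed by $Y_i$. Its conditional probability is at most $(1+|Y_i|)^{-1/2}$. Each final singleton must be absent from $S$, which has probability $1/2\le(1+1)^{-1/2}$. The probability for action $a$ is therefore at most
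$$p(w_0)\prod_{\text{blocks }Y}(1+|Y|)^{-1/2}\le p(w_0)\,2^{-(\psi(|X_v|)-\psi(b))}.$$
Here we applied (1) to each block, which is allowed because at least $b$ elements precede it. Applying (3) to $w_0$ and summing over the $A$ actions proves (3) for $v$.

At the root,
$$(2N)^{-1/2}\le\binom N{N/2}2^{-N}\le p(\text{root})\le\tfrac12A^l\,2^{-(n^2-n)/4}.$$
Taking logarithms gives the lower bound.

For the upper bound, we start with plain halving. Exact selection in polynomially many rounds is due to Goldreich, Mansour, and Sipser (1987), and we claim no novelty for this first version.

The program keeps an interval of positions, initially one for each outcome. In a *halving*, the planner names a cut, and a fair coin determines which side is kept. After $n-1$ halvings, the planner names a remaining position, and the program exits with its outcome.

An outcome still present survives each halving with probability $1/2$, so (G1) holds. Given a set $S$ of size $N/2$, call its positions *targets*. Cutting so that the targets are always divided equally produces the uniform distribution on $S$. Randomizing over such plans gives (G2).

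We now shorten the messages. Let $r=\lceil\sqrt n\rceil$ and $R=2^r$, and group the halvings into phases of $r$. Suppose that a phase starts with $K=2^j$ targets in an interval of length at most $M=2^e$. Initially $j=n-1$ and $e=n$. Phases continue while $j\ge3r+4$.

Renumber the interval from zero and pad it to length $M$ with positions that carry no outcome. Identify the positions with the field of $2^e$ elements, which can be constructed in polynomial time (Shoup 1990). Using $2e$ bits, the planner names a permutation $z\mapsto uz+u'$ with $u\ne0$, and the positions are rearranged accordingly.

Let $Z_t$ count the targets in the first $t$ positions after this rearrangement. A uniformly random choice of the permutation sends any two distinct positions to a uniformly random distinct pair. Hence $Z_t$ has mean $tK/M$ and variance at most $K$. Put
$$\Delta=\left\lceil2M\sqrt{R/K}\right\rceil.$$
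Since $K\ge16R^3$ and $M/(2R)$ is an integer, $\Delta\le M/(2R)$. For $1\le i<R$, Chebyshev's inequality bounds the probability of each of the events
$$Z_{iM/R-\Delta}>iK/R,\qquad Z_{iM/R+\Delta}<iK/R$$
by $1/(4R)$. Some permutation therefore avoids all of them. Since $Z_t$ grows by at most one at a time, this permutation has cuts $t_i$ with $Z_{t_i}=iK/R$ and $|t_i-iM/R|\le\Delta$.

These cuts suffice for the next $r$ halvings. The earlier coins determine which $i$ is needed, so the planner sends only the offset $t_i-iM/R\in[-\Delta,\Delta]$. The phase ends with an interval of length at most $M/R+2\Delta\le2M/R$. Thus $j$ falls by $r$, and $e-j$ rises by one.

There are at most $\sqrt n$ phases, so $e-j=O(\sqrt n)$ throughout. A halving with $2^{j'}$ targets remaining therefore costs $j'/2+O(\sqrt n)$ bits. The permutations cost $O(n^{3/2})$ bits in all. Once $j<3r+4$, the remaining cuts and the final position are sent in full, using $O(n)$ bits. The total is
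$$\sum_{j'<n}\bigl(j'/2+O(\sqrt n)\bigr)+O(n^{3/2})=n^2/4+O(n^{3/2}).$$

The program stores the permutations and renumberings, and inverts them to recover the final outcome. An illegal message, or a final position with no outcome, leads to a dead end. Each outcome still occupies at most one position, so (G1) is preserved. The computation between planner bits takes polynomial time and fits in one ST step. □

Plain halving also gives a simulation of circuit descriptions with $D=2^b$ that needs no interactive proof for PSPACE. Apply $b$ halvings to the pairs $(x,i)$ with $0\le i<D$, and exit with $x$ if the selected pair has $i<C(s,a,x)$.

Theorem 3 applies to every simulation of this restricted shape, in which an MDP depending only on $n$ and $D$ proposes a pair and the circuit is used only for the final test. To see this, take $D=N/2$ and let $C$ range over the indicators of sets of size $N/2$. The proposals $(x,0)$ then satisfy (G1) and (G2).

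The theorem has a geometric consequence as well. In the study of neural networks, a point has *depth* zero, and a polytope has depth at most $m$ if it is a Minkowski sum of convex hulls of pairs of polytopes of depth below $m$ (Valerdi 2024). The polytope $H_n$ is a scaled hypersimplex. Valerdi's bound from cliques in the edge graph gives it depth at least $n$.

**Corollary 4** *The depth of $H_n$ is $n^2/4\pm O(n^{3/2})$.*

**Proof:** The vectors of exit probabilities of a two-action MDP of length $l$ form a polytope of depth at most $l$, since chance takes weighted Minkowski sums and choice takes convex hulls. For our gadget, $H_n$ is the face of total mass 1. Passing to a face does not increase depth (Valerdi 2024).

Conversely, let $W=\sum_iW_i$ be a polytope of distributions, where each $W_i$ is the hull of two polytopes of smaller depth. Translate each $W_i$ so that the minimum of every coordinate is zero. Then $W=\mu+\sum_iW_i$, where $\mu\ge0$ is the coordinatewise minimum of $W$. The coordinate sum is constant on $W$, so it is a constant $\lambda_i\ge0$ on each $W_i$.

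To realize $W$, exit with $x$ with probability $\mu(x)$, and pass to $W_i/\lambda_i$ with probability $\lambda_i$ whenever $\lambda_i>0$. There the planner chooses one of the two smaller polytopes. By induction, depth $m$ yields a two-action MDP of length $m+1$, and Theorem 3 applies. □

## Discussion

For exact simulation with unrestricted, fully observing plans, Theorems 1 and 2 locate the boundary of what ST can express. Efficient sampling is not the deciding property. Circuit descriptions have polynomial-length simulations, while the easily sampled action **shrink** has none.

The equivalence with circuits moves work into the plan, and this appears unavoidable. A formula with a unique satisfying assignment is a circuit description with $D=1$. If the plan in (S2) could be computed in polynomial time, running a polynomial-length simulation would find that assignment, implying NP = RP (Valiant & Vazirani 1986). Our equivalences therefore should not be assumed to hold for succinct plans. They also rely on the planner seeing the state.

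Theorem 3 concerns exact simulation and worst-case length. It gives no bound for approximate simulation or expected length. For circuit descriptions, it covers only simulations that use the circuit in a final test. A superconstant bound for all simulations of circuits would separate P from PSPACE, since otherwise the program in Theorem 2 could compute $F$ itself. An intermediate question remains open: does the quadratic bound hold when a simulation may evaluate the circuit at polynomially many points but may not inspect its gates?

## References

Allender, E.; Arora, S.; Kearns, M.; Moore, C.; and Russell, A. 2002. A note on the representational incompatibility of function approximation and factored dynamics. In *Advances in Neural Information Processing Systems 15.*

Bäckström, C. 1995. Expressive equivalence of planning formalisms. *Artificial Intelligence* 76(1–2):17–34.

Bylander, T. 1994. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69.

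Chandra, A. K.; Kozen, D. C.; and Stockmeyer, L. J. 1981. Alternation. *Journal of the ACM* 28(1):114–133.

Condon, A. 1989. *Computational Models of Games.* MIT Press.

Erdős, P. 1945. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51:898–902.

Givan, R.; Leach, S.; and Dean, T. 2000. Bounded-parameter Markov decision processes. *Artificial Intelligence* 122:71–109.

Goldreich, O.; Mansour, Y.; and Sipser, M. 1987. Interactive proof systems: Provers that never fail and random selection. In *28th Annual Symposium on Foundations of Computer Science,* 449–461.

Holenstein, T., and Künzler, R. 2013. A protocol for generating random elements with their probabilities. arXiv:1312.2483.

Hrubeš, P., and Yehudayoff, A. 2011. Homogeneous formulas and symmetric polynomials. *Computational Complexity* 20(3):559–578.

Littman, M. L. 1997. Probabilistic propositional planning: Representations and complexity. In *Proceedings of the Fourteenth National Conference on Artificial Intelligence,* 748–754.

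Littman, M. L.; Goldsmith, J.; and Mundhenk, M. 1998. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research* 9:1–36.

Lund, C.; Fortnow, L.; Karloff, H.; and Nisan, N. 1992. Algebraic methods for interactive proof systems. *Journal of the ACM* 39(4):859–868.

Nair, M. 1982. On Chebyshev-type inequalities for primes. *American Mathematical Monthly* 89(2):126–129.

Nebel, B. 2000. On the compilability and expressive power of propositional planning formalisms. *Journal of Artificial Intelligence Research* 12:271–315.

Papadimitriou, C. H. 1983. Games against nature. In *24th Annual Symposium on Foundations of Computer Science,* 446–450.

Shamir, A. 1992. IP = PSPACE. *Journal of the ACM* 39(4):869–877.

Shoup, V. 1990. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation* 54:435–447.

Valerdi, J. L. 2024. On minimal depth in neural networks. arXiv:2402.15315.

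Valiant, L. G., and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47:85–93.
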